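\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nr}[1]{\lVert #1\rVert}
\newcommand{\WDG}{\overline{\nabla}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ }

\title[The exact cost of a weak discrete gradient step]
{The exact cost of a weak discrete gradient step\\ in high dimension:\\
An optimal explicit Runge--Kutta method\\ and a matching lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The weak discrete gradient framework of Ushiyama, Sato and Matsuo derives convergence rates from one inequality with parameters $(\alpha,\beta,\gamma)$.
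Its only fully explicit example is Euler's method, and Runge--Kutta methods were left outside it.
We determine how much better an explicit one-step method can be.
Consider $L$-smooth, $\mu$-strongly convex functions, $0\le\mu<L$, and any step size $h$ and parameters with $0\le\beta+\gamma\le\mu/2$ and $0<(\alpha-\beta)h\le1+2\gamma h$.
We find the exact number $N$ of gradient evaluations needed to make one step that satisfies the inequality.
It is the time that a discrete pendulum takes to reach its turning point.
An explicit $N$-stage method of Runge--Kutta form succeeds in every dimension.
In high dimension no algorithm succeeds in $N-1$ rounds, even if it is adaptive, randomized, and makes polynomially many queries per round.

For $\mu=\beta=\gamma=0$ we get $N\sim\sqrt{hL}\,K(1-\alpha h)$ as $hL\to\infty$, where $K$ is the complete elliptic integral.
Thus, with $s$ gradients per step, the limit $h\le1/L$ in the framework's $O(1/k)$ estimate becomes $h\le(0.2909\ldots+o(1))s^2/L$, and no one-step method does better.
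For $\mu>0$, the framework's scheme for the plain gradient flow approaches the optimal factor $(1-\sqrt{\mu/L})^2$ per gradient as $s\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

This paper asks how far the estimates of the weak discrete gradient framework~\cite{USM23} can be improved when each step has to be computed from finitely many gradients.
We recall the framework and state the question first.
A review of the literature and a summary of the answer follow.

\subsection{Preliminaries and notation}

\subsubsection{Function classes}
We work in $\RR^d$ with the Euclidean inner product.
For $0\le\mu<L$, let $\FF_{\mu,L}$ be the class of differentiable functions $f$ such that $\nabla f$ is $L$-Lipschitz and $f-\frac\mu2\nr{\cdot}^2$ is convex.
We write $x^\star$ for a minimizer and $f^\star$ for the minimum.
A function $f$ belongs to $\FF_{\mu,L}$ exactly when $f-\frac\mu2\nr{\cdot}^2$ belongs to $\FF_{0,L-\mu}$, and every $F\in\FF_{0,1}$ satisfies
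\begin{equation}\label{coco}
F(x)\ge F(x')+\ip{\nabla F(x')}{x-x'}+\tfrac12\nr{\nabla F(x)-\nabla F(x')}^2
\end{equation}
for all $x,x'$; see \cite[Theorem~2.1.5]{N18}.
The complete elliptic integral of the first kind, with parameter $\theta\in[0,1)$, is
\[
K(\theta)=\int_0^1\frac{dt}{2\sqrt{t(1-t)(1-\theta t)}} .
\]
In particular, $K(0)=\pi/2$ and $K(1/2)=1.8540\ldots$.

\subsubsection{Weak discrete gradients}
\begin{definition}[{\cite[Definition~2.2]{USM23}}]\label{def:wdg}
Let $\alpha\ge0$ and $\beta+\gamma\ge0$.
A map $\WDG f\colon\RR^d\times\RR^d\to\RR^d$ is a \emph{weak discrete gradient} (weak DG) of $f$ with parameters $(\alpha,\beta,\gamma)$ if $\WDG f(x,x)=\nabla f(x)$ and
\[
f(y)-f(x)\le\ip{\WDG f(y,z)}{y-x}+\alpha\nr{y-z}^2-\beta\nr{z-x}^2-\gamma\nr{y-x}^2
\]
for all $x,y,z$.
\end{definition}

A weak DG turns the gradient flow $\dot x=-\nabla f(x)$ into the scheme
\begin{equation}\label{scheme}
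x^{(k+1)}=x^{(k)}-h\,\WDG f\bigl(x^{(k+1)},x^{(k)}\bigr).
\end{equation}
If $\beta,\gamma\ge0$ and $\alpha h\le1/2$, then by \cite[Theorem~3.2]{USM23}
\begin{equation}\label{rate}
f(x^{(k)})-f^\star\le\frac{\nr{x^{(0)}-x^\star}^2}{2kh}.
\end{equation}
If $\beta+\gamma>0$ and $(\alpha+\beta)h\le1$, the scheme converges linearly with factor $(1-2\beta h)/(1+2\gamma h)$ \cite[Theorem~3.5]{USM23}.

\subsubsection{The question}
The implicit Euler method has $\alpha=0$, so these estimates can be made arbitrarily good if implicit equations are solved for free.
Of the six examples in \cite[Theorem~2.3]{USM23}, only the explicit Euler method needs no solver.
It has $\alpha=L/2$, and \eqref{rate} then requires $h\le1/L$.

Section~4 of \cite{USM23} records two shortcomings.
Runge--Kutta methods did not appear to fit the framework.
Also, the explicit accelerated scheme gains only the factor $1-\sqrt{\mu/L}$ per gradient, whereas the optimal factor is $(1-\sqrt{\mu/L})^2$.
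Both lead to one question:
\emph{which values of $(\alpha,\beta,\gamma,h)$ can be realized with $s$ gradient evaluations per step?}

\subsection{Prior works}

\para{Rates within the framework.}
Ushiyama~\cite{U25} applied weak DGs to a different second-order flow.
For small $\mu/L$, this raises the exponent per gradient from about $\sqrt{\mu/L}$ to about $\sqrt{2\mu/L}$, also for composite problems.
Outside the framework, the optimal exponent of about $2\sqrt{\mu/L}$ is attained in~\cite{VFL18,TD23,KRD26}; the lower bound is in~\cite{DT22}.

\para{Explicit stabilized methods.}
Runge--Kutta--Chebyshev methods with $s$ stages are linearly stable for $hL$ up to $2s^2$~\cite{HW96}.
Stabilized methods were brought to optimization in~\cite{EVVZ21,USM22}.
Linear stability, however, only controls quadratic objectives.
For general convex potentials, Sanz-Serna and Zygalakis~\cite{SZ20} gave an algebraic condition for contractivity, and showed that explicit methods can meet it only for $hL\le2s$.

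\para{Inexact proximal steps.}
When $\beta=\gamma=0$, a step from $z$ to $y$ of~\eqref{scheme} makes $(z-y)/h$ an $\varepsilon$-subgradient at $y$, with $\varepsilon=\alpha\nr{y-z}^2$.
This is a relative version of the ``type~2'' approximation of~\cite{SV12}; see~\cite{BTB23} for a survey of such criteria.
Accelerated inner solvers meet criteria of this kind with about $\sqrt{hL}$ gradients, up to constant and logarithmic factors; see, e.g.,~\cite{LMH18}.
We know of no earlier exact count for the present criterion.

\para{Exactly optimal methods.}
Our upper bound adds up the inequalities~\eqref{coco} between consecutive points, as in the analysis of the optimized gradient method~\cite{DT14,KF16}.
Drori~\cite{D17} proved that method exactly optimal for function values.
Elliptic integrals entered the subject with the lemniscate acceleration of Kim, Ryu and Das Gupta~\cite{KRD26}; see also~\cite{GJP26}.
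That method bounds the gradient norm, and its constant $\varpi=\sqrt2K(1/2)$ reappears in our case $\alpha h=1/2$.
Our hard functions are smoothed maxima of affine functions, in the tradition of~\cite{NY83,GN15,D17,DT22}.
The random rotation and the term that masks distant queries are known devices~\cite{WS16,DG20}.

\subsection{Contributions}
We answer the question for all parameters with
\begin{equation}\label{adm}
h>0,\qquad\alpha\ge0,\qquad 0\le\beta+\gamma\le\mu/2,\qquad 0<(\alpha-\beta)h\le1+2\gamma h .
\end{equation}
A scalar recurrence defines an integer $N$.
An explicit method makes the required step with $N$ gradients (Theorem~\ref{thm:upper}).
In high dimension, $N-1$ rounds of queries are not enough for any algorithm that starts without information on $f$ beyond its class (Theorem~\ref{thm:lower}).

On the numerical analysis side, this places a family of stabilized Runge--Kutta methods inside the framework.
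It also gives a nonlinear counterpart of the Chebyshev bound $2s^2$: for large $s$, the estimate~\eqref{rate} can be certified by the framework up to $hL\sim2s^2/\varpi^2$, and no further (Theorem~\ref{thm:convex}).

On the optimization side, it shows that the weak DG inequality is no obstacle to the optimal linear rate.
As the number of stages grows, the scheme~\eqref{scheme} approaches that rate per gradient (Theorem~\ref{thm:sc}).

\section{Weak DG steps and the new explicit method}\label{sec:method}

The convergence proofs in~\cite{USM23} use Definition~\ref{def:wdg} only at the pairs $(y,z)$ that the scheme visits.
This suggests the following notion.

\begin{definition}[Weak DG step]
A point $y$ is a \emph{weak DG step} from $z$, with size $h$ and parameters $(\alpha,\beta,\gamma)$, if for all $x\in\RR^d$
\begin{equation}\label{W}
f(y)-f(x)\le\frac1h\ip{z-y}{y-x}+\alpha\nr{y-z}^2-\beta\nr{z-x}^2-\gamma\nr{y-x}^2 .
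\end{equation}
\end{definition}

We assume~\eqref{adm} from now on.
The bound $\beta+\gamma\le\mu/2$ is necessary, as one sees from $f=\frac\mu2\nr{\cdot}^2$ and $\nr{x}\to\infty$.
The choice $x=y$ shows that $\alpha\ge\beta$ unless $y=z$, and $\alpha=\beta$ asks for an exact proximal step.
The last inequality in~\eqref{adm} follows from $(\alpha+\beta)h\le1$, and also from $\alpha h\le1/2$ with $\beta,\gamma\ge0$.
So it covers the step size conditions of both estimates quoted above.

\begin{lemma}\label{lem:rep}
Let $f\in\FF_{\mu,L}$ and $\Phi\colon\RR^d\to\RR^d$.
Then $\Phi(z)$ is a weak DG step from $z$ for every $z$ if and only if $f$ has a weak DG with the same parameters such that $\Phi(z)=z-h\WDG f(\Phi(z),z)$ for every $z$.
\end{lemma}

The proof is in Appendix~\ref{app:basic}.
The cost of a step depends on three dimensionless numbers,
\begin{equation}\label{dimless}
\tau=\frac{(L-\mu)h}{1+2\gamma h},\qquad
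\theta=1-\frac{(\alpha-\beta)h}{1+2\gamma h},\qquad
m=\frac{\mu-2(\beta+\gamma)}{L-\mu}.
\end{equation}
They satisfy $\tau>0$, $0\le\theta<1$ and $m\ge0$.
Put
\begin{gather*}
\eta=\frac{\tau}{1+2\theta m\tau+m^2\tau^2},\qquad P=1+m\tau\eta,\qquad H=P+2\theta\eta,\\
R=\sqrt{\eta^2+PH}>1,\qquad t_0=\sqrt{\frac m{1+m}} .
\end{gather*}
The main case is $m=0$, where $\eta=\tau$, $P=1$, $t_0=0$ and $R^2=1+2\theta\tau+\tau^2$.
For $t,t'\in[0,1]$ let
\[
D(t)=P+2\eta t-Ht^2,\qquad C(t',t)=P-1+t+\eta(t+t')-Htt'.
\]
We have $D(t)=P(1-t^2)+2\eta t(1-\theta t)>0$ and $HD(t)=R^2-(\eta-Ht)^2$.
Hence
\[
\omega(t)=\arccos\frac{\eta-Ht}{R}
\]
is a strictly increasing map from $[0,1]$ into $(0,\pi)$.

\begin{definition}[Stage number]\label{def:N}
Let $\omega_0=\omega(t_0)$ and $\omega_\star=\omega(1)$.
As long as $\omega_n<\omega_\star$, define $\omega_{n+1}\in(\omega_n,\omega_n+\pi)$ by
\begin{equation}\label{pend}
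R\bigl(1-\cos(\omega_{n+1}-\omega_n)\bigr)=\cos\omega_n-\cos\omega_\star .
\end{equation}
The \emph{stage number} $N=N(\tau,\theta,m)$ is the first $n$ with $\omega_n\ge\omega_\star$.
For $n<N$ define $t_n$ by $\omega(t_n)=\omega_n$, and put $t_N=1$.
\end{definition}

Equation~\eqref{pend} discretizes $\frac R2\dot\omega^2=\cos\omega-\cos\omega_\star$, the energy law of a pendulum with turning point $\omega_\star$.
The number $N$ is finite by Lemma~\ref{lem:finite}.

We can now write down the method.
Let $T_j=t_{N-j}$, so that $1=T_0>\dots>T_N=t_0$.
Let $b_j=T_{j-1}-T_j$, $D_j=D(T_j)$ and $C_j=C(T_{j-1},T_j)$.
Starting from $u_0=w_0=0$, compute for $j=1,\dots,N$
\begin{equation}\label{RK}
\left\{
\begin{aligned}
X_j&=-\frac{(\eta-HT_j)u_{j-1}+C_jw_{j-1}}{1-T_j},&
G_j&=\frac{\nabla f(z+X_j)-\mu X_j}{L-\mu},\\
u_j&=u_{j-1}+b_jG_j,&
w_j&=G_j+\frac{C_j}{D_j}(w_{j-1}-G_j),
\end{aligned}\right.
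\end{equation}
and return
\begin{equation}\label{out}
y=z-\eta u_N-(\eta t_0+P-1)w_N .
\end{equation}

\begin{remark}
Each $X_j$, and also $y-z$, is a fixed linear combination of earlier gradients.
So the method has explicit Runge--Kutta form, and it carries only two auxiliary vectors between stages.
For $\mu=\beta=\gamma=0$ it reads $y=z-h\sum_jb_j\nabla f(z+X_j)$, with positive weights that sum to one.
In that case the tableau built for $(\tau,\theta)$ serves every $h\le\tau/L$ with $\alpha=(1-\theta)/h$, because $f$ is also $(\tau/h)$-smooth.
For other parameters the weights need not sum to one.
\end{remark}

\section{Cost of a step and resulting convergence rates}\label{sec:results}

The proofs for this section are given in Appendices~\ref{app:upper}--\ref{app:rates}.

\subsection{For a single step}

\begin{theorem}[Upper bound]\label{thm:upper}
Assume~\eqref{adm}.
For every dimension $d$, every $f\in\FF_{\mu,L}$ and every $z$, the point~\eqref{out} is a weak DG step from $z$.
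\end{theorem}

For the converse, consider algorithms that are given $z,\mu,L,h,\alpha,\beta,\gamma$ and work in rounds.
In each round an algorithm picks at most $J\ge1$ points of $\RR^d$ and receives the value and the gradient of $f$ at each.
At the end it outputs a point.
The points and the output may be arbitrary measurable functions of the earlier answers, and of a random seed if the algorithm is randomized.
No linear span condition is imposed.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume~\eqref{adm}, and consider an algorithm with at most $N-1$ rounds.
\begin{enumerate}
\item[(i)] If it is deterministic and $d\ge(J+1)N$, there is an $f\in\FF_{\mu,L}$ for which its output is not a weak DG step from $z$.
\item[(ii)] If it is randomized and $d\ge N$, there is an $f\in\FF_{\mu,L}$ for which its output is a weak DG step from $z$ with probability at most $2JN^2e^{-c(d-N)}$.
Here $c>0$ depends only on $(\tau,\theta,m)$.
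\end{enumerate}
In both cases $f$ can be taken to have a minimizer.
\end{theorem}

Thus $N$ is the exact cost of a step in high dimension.
The next theorem describes its size.

\begin{theorem}[Size of the stage number]\label{thm:size}
Assume~\eqref{adm} and $\beta+\gamma=\mu/2$, that is, $m=0$. Then:
\begin{enumerate}
\item[(i)] $N\le\lceil(\tau^{1/2}+\tau^{-1/2})K(\theta)\rceil$.
\item[(ii)] $N=\bigl(1+O(\tau^{-1/4})\bigr)\sqrt\tau\,K(\theta)$ as $\tau\to\infty$, uniformly in $\theta\in[0,1)$.
\item[(iii)] $N\le s$ for every positive integer $s$ with
\[
1-\theta\ge\frac{8(1+\tau)^2}{\tau}\Bigl(1-\frac1{\sqrt{1+\tau}}\Bigr)^{2s}.
\]
\end{enumerate}
\end{theorem}

\subsection{For the scheme based on the gradient flow}

Let first $\mu=\beta=\gamma=0$, and fix $\sigma\in(0,1]$.
Denote by $h_s(\sigma)$ the supremum of the sizes $h$ for which $s$ evaluations suffice to compute a weak DG step with $\alpha=\sigma/h$, for all $f\in\FF_{0,L}$ and in every dimension.

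\begin{theorem}[Convex case]\label{thm:convex}
We have $h_1(\sigma)=2\sigma/L$ and
\[
h_s(\sigma)=\frac{1+o(1)}{K(1-\sigma)^2}\,\frac{s^2}{L}\qquad(s\to\infty).
\]
In particular, under the condition $\alpha h\le1/2$ of the estimate~\eqref{rate}, the supremum of the possible step sizes is $(0.2909\ldots+o(1))s^2/L$.
\end{theorem}

\begin{table}[htbp]
\caption{Supremum of $hL$ for a weak DG step on convex $L$-smooth functions, by Theorem~\ref{thm:convex}.}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}\hline
$\alpha h$ & Consequence & One gradient & $s$ gradients, $s\to\infty$\\ \hline
$1$ & $f$ does not increase & $2$ & $4s^2/\pi^2\approx0.405\,s^2$\\
$1/2$ & estimate~\eqref{rate} & $1$ & $2s^2/\varpi^2\approx0.291\,s^2$\\
$\sigma$ & --- & $2\sigma$ & $s^2/K(1-\sigma)^2$\\ \hline
\end{tabular}
\end{table}

\begin{remark}\label{rem:two}
Two stages already help.
The number $Lh_2(1/2)\approx3.383$ is the real root of $\tau^3-3\tau^2-\tau-1$.
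The corresponding method consists of two gradient steps, of sizes about $1.544/L$ and $1.839/L$.
\end{remark}

\begin{theorem}[Strongly convex case]\label{thm:sc}
Let $0<\mu<L$ and $\kappa=L/\mu$.
Let $s$ be an integer so large that
\[
\rho_s:=\frac{16\kappa^2}{\kappa-1}\Bigl(1-\frac1{\sqrt\kappa}\Bigr)^{2s}\le\frac12 .
\]
Put $h=(\rho_s^{-1}-1)/\mu$ and $(\alpha,\beta,\gamma)=(1/h,0,\mu/2)$.
Then $N\le s$.
For every $f\in\FF_{\mu,L}$, the iterates of \eqref{RK}--\eqref{out} form an instance of~\eqref{scheme} and satisfy
\[
\mathcal E(x^{(k)})\le\rho_s^k\,\mathcal E(x^{(0)}),\qquad
\mathcal E(x):=f(x)-f^\star+\frac\mu2\nr{x-x^\star}^2 .
\]
The factor per gradient, $\rho_s^{1/s}$, tends to $(1-\sqrt{\mu/L})^2$ as $s\to\infty$.
\end{theorem}

\section{Discussions}

\para{Comparison with linear stability.}
On $f(x)=\lambda x^2/2$, the undamped Chebyshev method with $s\ge2$ stages multiplies $z$ by the Chebyshev polynomial of degree $s$ evaluated at $1-h\lambda/s^2$.
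It returns $y=z$ when $h\lambda=s^2(1-\cos(2\pi/s))$, a number that is at most $2\pi^2$.
But~\eqref{W} with $y=z$ forces $z$ to be a minimizer.
So for $hL\ge2\pi^2$ that method is not a weak DG method on $\FF_{0,L}$, for any $\alpha$.
Step sizes of order $s^2$ need different coefficients, such as those of~\eqref{RK}.

\para{The accelerated scheme.}
Iteration $k$ of the scheme in \cite[Theorem~3.6]{USM23} is a weak DG step of size $h^2(2k+1)^2/(2k+2)^2$, where $\alpha h^2\le1/2$.
Suppose that, for all $k$, this step is made by a one-step method with $s$ evaluations that works from every point.
Then $h^2\le h_s(1/2)$.
After $n=ks$ evaluations, the bound of that theorem is therefore at least
\[
\frac{2s^2}{h_s(1/2)}\,\frac{\nr{x^{(0)}-x^\star}^2}{n^2}.
\]
The coefficient is $2L$ for $s=1$ and about $2.36L$ for $s=2$.
It tends to $\varpi^2L\approx6.88L$ as $s\to\infty$.
For that scheme, a large number of stages does not pay.

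\para{What is not covered.}
The lower bound concerns a step computed from $z$ alone.
It does not restrict multistep methods that reuse old gradients, and it does not apply in low dimension.
We have not treated $(\alpha-\beta)h>1+2\gamma h$.
The method needs the constants $\mu$ and $L$, and we make no claim of high-order accuracy for the flow.

\section{Conclusions and perspectives}

In the range~\eqref{adm} and in high dimension, a weak DG step costs exactly $N(\tau,\theta,m)$ gradients.
A method with fixed coefficients attains this cost, so adaptivity, randomization and polynomial parallelism do not save a single round.
This describes the parameters that explicit one-step methods can supply to the estimates of~\cite{USM23} for the gradient flow.

It would be natural to carry out the same count for the Polyak--{\L}ojasiewicz-type weak DGs of~\cite{USM23}, and for steps that may reuse the gradients of earlier steps.

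\appendix

\section{Proofs for Section~\ref{sec:method} and auxiliary identities}\label{app:basic}

\subsection{Proof of Lemma~\ref{lem:rep}}
The ``if'' part is immediate from Definition~\ref{def:wdg}.
For the converse, set
\[
\WDG f(y,z)=\begin{cases}(z-y)/h&\text{if }y=\Phi(z),\\ \nabla f(y)+2\beta(z-y)&\text{otherwise.}\end{cases}
\]
Note that Definition~\ref{def:wdg} asks for no continuity.
In the first case the required inequality is~\eqref{W}.
In the second case it becomes
\[
f(y)-f(x)\le\ip{\nabla f(y)}{y-x}-(\beta+\gamma)\nr{y-x}^2+(\alpha-\beta)\nr{y-z}^2,
\]
which follows from $\mu$-strong convexity and~\eqref{adm}.
Finally, if $\Phi(z)=z$, then~\eqref{W} shows that $z$ minimizes $f$.
Hence $\WDG f(z,z)=\nabla f(z)$ in both cases.
\qed

\subsection{The recurrence}

\begin{lemma}\label{lem:finite}
We have $N\le\lceil I\rceil$, where $I=R\int_{t_0}^1\bigl(2(1-t)D(t)\bigr)^{-1/2}dt<\infty$.
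\end{lemma}
\begin{proof}
Let $v(\omega)=\sqrt{2(\cos\omega-\cos\omega_\star)/R}$.
For $\omega=\omega(t)$ we have
\begin{equation}\label{trig}
R\sin\omega=\sqrt{HD(t)},\qquad R(\cos\omega-\cos\omega_\star)=H(1-t).
\end{equation}
So $d\omega=\sqrt{H/D(t)}\,dt$ and $I=\int_{\omega_0}^{\omega_\star}d\omega/v(\omega)$.
By~\eqref{pend} and $1-\cos a\le a^2/2$, we get $\omega_{n+1}-\omega_n\ge v(\omega_n)$.
Since $v$ is decreasing, every interval $[\omega_n,\omega_{n+1}]$ with $\omega_{n+1}<\omega_\star$ contributes at least $1$ to $I$.
Hence $\omega_n<\omega_\star$ implies $n<I$.
\end{proof}

\begin{lemma}\label{lem:CD}
For $0\le t<t'\le1$ we have $C(t',t)>0$ and
\begin{equation}\label{disc}
\bigl(C(t',t)+1-t\bigr)^2-D(t)D(t')=R^2(t'-t)^2 .
\end{equation}
For $0\le n<N$ we have
\begin{equation}\label{CD}
C(t_{n+1},t_n)^2\le D(t_n)D(t_{n+1}),\quad\text{with equality if }n<N-1 .
\end{equation}
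For such $n$, the equality $N=n+1$ holds if and only if $C(1,t_n)^2\le D(t_n)D(1)$.
\end{lemma}
\begin{proof}
Positivity follows from
\begin{equation}\label{Cpos}
C(t',t)=(P-1)(1-tt')+t(1-t')+\eta\bigl(t(1-\theta t')+t'(1-\theta t)\bigr).
\end{equation}
Let $\omega=\omega(t)$ and $\omega'=\omega(t')$. Then
\[
H\bigl(C(t',t)+1-t\bigr)=R^2-(\eta-Ht)(\eta-Ht')=R^2(1-\cos\omega\cos\omega').
\]
Combine this with~\eqref{trig}.
The identity $(1-\cos\omega\cos\omega')^2-\sin^2\omega\sin^2\omega'=(\cos\omega-\cos\omega')^2$ gives~\eqref{disc}, and the addition formula gives
\[
\frac HR\Bigl(\sqrt{D(t)D(t')}-C(t',t)\Bigr)=\cos\omega-\cos\omega_\star-R\bigl(1-\cos(\omega'-\omega)\bigr).
\]
For $t=t_n$, the right-hand side has the sign of $\omega_{n+1}-\omega'$ by~\eqref{pend}.
This proves the remaining claims.
\end{proof}

\subsection{Normalization and two quadratic identities}\label{app:norm}
Translate $z$ to the origin, and put $F=(f-\frac\mu2\nr{\cdot}^2)/(L-\mu)$.
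As $f$ ranges over $\FF_{\mu,L}$, the function $F$ ranges over $\FF_{0,1}$.
After division by $L-\mu$ and use of~\eqref{dimless}, the condition~\eqref{W} becomes
\begin{equation}\label{gap}
\Gamma(y,x):=F(y)-F(x)+U(y,x)\le0\quad\text{for all }x,
\end{equation}
where
\[
U(y,x)=\frac{\theta\nr y^2-\ip yx}{\tau}+\frac m2\bigl(\nr y^2-\nr x^2\bigr).
\]
Note that $U(y,0)\ge0$.
We also use the quadratic form
\[
V(g,p)=\frac H2\nr g^2-\eta\ip gp-\frac P2\nr p^2 .
\]

\begin{lemma}\label{lem:id}
The following identities hold for vectors of any dimension, and so for scalars.
With $\bar y=-\eta g-(P-1)p$ and $\bar x=\eta p-(H-1)g$,
\begin{equation}\label{saddle}
\ip py-\tfrac12\nr p^2-\ip gx+\tfrac12\nr g^2+U(y,x)=V(g,p)+U(y-\bar y,x-\bar x).
\end{equation}
For $t,t'\in[0,1]$ we have $V(tq,q)=-\frac12D(t)\nr q^2$ and
\begin{multline}\label{incr}
V(u+t'q-tr,\,q-r)-V(u+t'q,\,q)\\
=\ip{(\eta-Ht)u+(C(t',t)+1-t)q}{r}-\tfrac12D(t)\nr r^2 .
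\end{multline}
\end{lemma}
\begin{proof}
As a function of $(y,x)$, the left-hand side of~\eqref{saddle} is a quadratic polynomial with quadratic part $U$.
Its gradient vanishes when
\[
x=\tau p+(2\theta+m\tau)y,\qquad y=-\tau g-m\tau x .
\]
The pair $(\bar y,\bar x)$ solves these equations, because
\begin{equation}\label{rel}
P-1=m\tau\eta,\qquad H-1=(2\theta+m\tau)\eta,\qquad \tau-m\tau(H-1)=\eta .
\end{equation}
The value there is $\frac12(\ip p{\bar y}-\ip g{\bar x})-\frac12\nr p^2+\frac12\nr g^2=V(g,p)$.
This proves~\eqref{saddle}.

The formula for $V(tq,q)$ is the definition of $D$.
With $a=u+t'q$, the left-hand side of~\eqref{incr} equals $\ip{(\eta-Ht)a+(P+\eta t)q}{r}+V(tr,r)$.
It remains to note that $(\eta-Ht)t'+P+\eta t=C(t',t)+1-t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the normalization of Appendix~\ref{app:norm}, so that $G_j=\nabla F(X_j)$.
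Put $X_{N+1}=y$ and $G_{N+1}=\nabla F(y)$; this last gradient is used only in the proof.
Let
\[
\varphi_j=\ip{G_j}{X_j}-F(X_j)-\tfrac12\nr{G_j}^2 .
\]
The inequality~\eqref{coco} with $x=X_j$ and $x'=X_{j+1}$ is equivalent to
\begin{equation}\label{phi}
\varphi_j-\varphi_{j+1}\le\ip{X_j-G_j}{G_j-G_{j+1}} .
\end{equation}

For $0\le j\le N$, consider the Lyapunov function
\[
E_j=\sum_{i=1}^jb_i(\varphi_i-\varphi_{j+1})+V(u_j+T_jG_{j+1},G_{j+1})+\frac{D_j}2\nr{G_{j+1}-w_j}^2 .
\]
Lemma~\ref{lem:id} gives $E_0=0$.
We claim that $E_j\le E_{j-1}$.
Write $q=G_j$, $r=G_j-G_{j+1}$ and $a=G_j-w_{j-1}$.
Then
\[
u_j+T_jG_{j+1}=u_{j-1}+T_{j-1}q-T_jr,\qquad G_{j+1}-w_j=\frac{C_j}{D_j}a-r .
\]
Since $\sum_{i\le j}b_i=1-T_j$, the sum in $E_j$ exceeds the sum in $E_{j-1}$ by $(1-T_j)(\varphi_j-\varphi_{j+1})$.
Therefore
\begin{align*}
E_j-E_{j-1}
&\le(1-T_j)\ip{X_j-q}{r}+\ip{(\eta-HT_j)u_{j-1}+(C_j+1-T_j)q}{r}\\
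&\qquad-\frac{D_j}2\nr r^2+\frac{D_j}2\Bigl\lVert\frac{C_j}{D_j}a-r\Bigr\rVert^2-\frac{D_{j-1}}2\nr a^2\\
&=C_j\ip ar-\frac{D_j}2\nr r^2+\frac{D_j}2\Bigl\lVert\frac{C_j}{D_j}a-r\Bigr\rVert^2-\frac{D_{j-1}}2\nr a^2\\
&=\frac{C_j^2-D_{j-1}D_j}{2D_j}\nr a^2\le0 .
\end{align*}
The first inequality uses~\eqref{phi} and~\eqref{incr}.
The next line substitutes $X_j$ from~\eqref{RK}, and the final inequality is~\eqref{CD}.
Hence $E_N\le0$.

Now put $p=G_{N+1}$ and $b_{N+1}=t_0$.
Then $g=u_N+t_0p=\sum_{i=1}^{N+1}b_iG_i$ is a convex combination.
Fix $x$ and let $G=\nabla F(x)$.
By~\eqref{coco},
\[
F(x)\ge\ip{G_i}{x-G}+\tfrac12\nr G^2-\varphi_i\qquad(1\le i\le N+1).
\]
Average with the weights $b_i$, and use $\frac12\nr G^2-\ip gG\ge-\frac12\nr g^2$. This gives
\[
F(x)\ge\ip gx-\tfrac12\nr g^2-\sum_{i=1}^{N+1}b_i\varphi_i .
\]
Also $F(y)=\ip py-\frac12\nr p^2-\varphi_{N+1}$.
So~\eqref{saddle} and $E_N\le0$ yield
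\begin{align*}
\Gamma(y,x)&\le\sum_{i=1}^Nb_i(\varphi_i-\varphi_{N+1})+V(g,p)+U(y-\bar y,x-\bar x)\\
&\le-\tfrac12D(t_0)\nr{p-w_N}^2+U(y-\bar y,x-\bar x).
\end{align*}
By~\eqref{out}, $y-\bar y=(\eta t_0+P-1)(p-w_N)$.

If $m=0$, then $y=\bar y$ and the term $U$ vanishes.
If $m>0$, maximizing over the second argument of $U$ gives
\[
U(y-\bar y,x-\bar x)\le\Bigl(\frac\theta\tau+\frac m2+\frac1{2m\tau^2}\Bigr)\nr{y-\bar y}^2
=\frac{(\eta t_0+P-1)^2}{2(P-1)}\nr{p-w_N}^2 .
\]
The last coefficient equals $\frac12D(t_0)$.
Indeed, \eqref{rel} implies $\eta^2+(P-1)H=(1+m)\tau\eta$, so
\[
(\eta t_0+P-1)^2-(P-1)D(t_0)=t_0^2(1+m)\tau\eta-m\tau\eta=0 .
\]
In both cases $\Gamma(y,x)\le0$, which is~\eqref{gap}.
\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We keep the normalization of Appendix~\ref{app:norm}.
Values and gradients of $f$ and of $F$ carry the same information.
We build a function $F$ from $N$ orthonormal directions.
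Each round reveals at most one direction, and~\eqref{gap} fails unless the output has a component along the last one.

\subsection{The coefficients}
In this appendix only, let $T_j=t_{N-1-j}$ for $0\le j\le N-1$.
Thus $1>T_0>\dots>T_{N-1}=t_0$, and equality holds in~\eqref{CD} for all consecutive pairs.
For $1\le j\le N-1$ and numbers $q_j>0$ to be chosen, define the scalars
\begin{gather*}
r_j=q_j\sqrt{D(T_{j-1})/D(T_j)},\qquad p_j=q_j-r_j,\\
g_j=T_{j-1}q_j-T_jr_j,\qquad \xi_j=\eta p_j-Hg_j,\\
A_j=-q_j\xi_j,\qquad B_j=-r_j(\xi_j+q_j),\qquad W_j=q_jr_j+\tfrac P2p_j^2+\tfrac H2g_j^2>0 .
\end{gather*}

\begin{lemma}\label{lem:AB}
We have $W_j=T_{j-1}A_j-T_jB_j$, $A_j>0$ and $B_j>0$.
\end{lemma}
\begin{proof}
Drop the index, and write $t'=T_{j-1}$ and $t=T_j$.
Since $t'A-tB=-g\xi+tqr$, we get
\[
t'A-tB-W=V(g,p)-(1-t)qr=-\tfrac12D(t')q^2+C(t',t)qr-\tfrac12D(t)r^2=0 .
\]
The second equality is~\eqref{incr} with $u=0$.
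The third uses $C(t',t)=\sqrt{D(t)D(t')}$ and the choice of $r$.
Next, $A-B=qr-p\xi$, and hence
\[
W-(A-B)=\tfrac H2(p-g)^2+\tfrac12D(1)p^2\ge0 .
\]
It follows that $(t'-t)A=W-t(A-B)\ge(1-t)W>0$.
Finally, $A-B\le t'A-tB$ gives $(1-t)B\ge(1-t')A>0$.
\end{proof}

Both $A_j$ and $B_j$ are positive multiples of $q_j^2$.
Set $A_N=1$, and choose $q_{N-1},\dots,q_1$ in this order so that $B_j=A_{j+1}$.
The identities of Lemma~\ref{lem:AB} then telescope:
\begin{equation}\label{tele}
\sum_{j=1}^{N-1}W_j=T_0A_1-t_0 .
\end{equation}
This also holds for $N=1$, when the sum is empty.
Put
\[
\varepsilon=(1-T_0)A_1>0,\qquad\delta=\frac{\varepsilon}{4N},\qquad q_N=\sqrt{t_0+\varepsilon},\qquad\xi_N=-\frac1{q_N}.
\]
Then $A_j=-q_j\xi_j$ holds for $j=N$ too.

\subsection{The hard function}
Let $e_1,\dots,e_N\in\RR^d$ be orthonormal. For $1\le i\le N$ let
\[
a_i=\sum_{j<i}p_je_j+q_ie_i,\qquad c_i=\sum_{j<i}(q_jr_j+\delta),\qquad\ell_i(v)=\ip{a_i}v-c_i .
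\]
Define the points
\[
\hat\xi=\sum_{j\le N}\xi_je_j,\qquad\hat x=\sum_{j<N}(\xi_j+g_j)e_j+\frac{\xi_N}{1+m}e_N,
\]
and let
\[
M=1+\max\{\nr{a_1},\dots,\nr{a_N},\nr{\hat x}/\tau\},\quad c_0=M\nr{\hat\xi}+A_1,\quad\ell_0(v)=M\nr v-c_0 .
\]
The numbers $M$ and $c_0$ depend only on $(\tau,\theta,m)$. They do not depend on $d$ or on the vectors $e_j$.
For $1\le i\le N$ set
\[
F_i(x)=\min_{v\in\RR^d}\Bigl\{\max_{0\le k\le i}\ell_k(v)+\tfrac12\nr{x-v}^2\Bigr\},\qquad F=F_N .
\]
These are Moreau envelopes of finite convex functions, so they lie in $\FF_{0,1}$.
The function $F_i$ depends only on $e_1,\dots,e_i$.
Keeping only $\ell_0$ gives
\begin{equation}\label{coer}
F(x)\ge M\nr x-\tfrac12M^2-c_0 .
\end{equation}
Hence $F$ and the corresponding $f$ have minimizers.

\begin{lemma}\label{lem:hard}
Let $\delta'=\delta/(2M\sqrt N)$.
There is a radius $\Lambda$, depending only on $(\tau,\theta,m)$, such that the open sets
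\[
\Omega_i=\{x:\nr x>\Lambda\}\cup\{x:|\ip x{e_j}|<\delta'\text{ for all }i\le j\le N\}
\]
have the following properties.
\begin{enumerate}
\item[(a)] $F=F_i$ on $\Omega_i$ for $1\le i\le N-1$.
\item[(b)] $\Gamma(y,\hat x)>0$ for every $y\in\Omega_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $v$ attain the minimum that defines $F_i(x)$.
It is enough to show that $\ell_j(v)\le\max_{k\le i}\ell_k(v)$ for all $j>i$, since then $F(x)\le F_i(x)\le F(x)$.

All $\ell_k$ are $M$-Lipschitz, so $\nr{x-v}\le M$.
Also $\ell_0(v)-\ell_j(v)\ge\nr v-c_0$.
This settles the case $\nr x>\Lambda$, provided $\Lambda\ge M+c_0$.

Suppose instead that $|\ip x{e_j}|<\delta'$ for all $j\ge i$.
The vector $x-v$ is a convex combination of gradients of the pieces that are active at $v$.
The piece $\ell_0$ is not active at the origin, because $\ell_0(0)<0=\ell_1(0)$.
Elsewhere its gradient is a positive multiple of $v$.
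Hence
\[
v=\zeta\Bigl(x-\sum_{k=1}^i\lambda_ka_k\Bigr)\qquad\text{with }0<\zeta\le1,\quad0\le\lambda_k\le1 .
\]
For $j>i$, the vector $a_j-a_i$ lies in the span of $e_i,\dots,e_N$ and has norm at most $2M$.
It is orthogonal to $a_k$ for $k<i$, and $\ip{a_j-a_i}{a_i}=-q_ir_i$.
Moreover, $c_j-c_i\ge q_ir_i+\delta$.
Therefore
\[
\ell_j(v)-\ell_i(v)\le|\ip{a_j-a_i}x|+q_ir_i-(c_j-c_i)\le2M\sqrt N\delta'-\delta=0 .
\]

(b) We have $\ell_0(\hat\xi)=\ell_1(\hat\xi)=-A_1$, and for $1\le i<N$
\[
\ell_{i+1}(\hat\xi)-\ell_i(\hat\xi)=-r_i\xi_i+q_{i+1}\xi_{i+1}-q_ir_i-\delta=B_i-A_{i+1}-\delta=-\delta .
\]
Take $v=\hat\xi$ in the definition of $F(\hat x)$, and keep only $\ell_N$ in that of $F(y)$. This gives
\begin{equation}\label{two}
F(\hat x)\le-A_1+\tfrac12\nr{\hat x-\hat\xi}^2,\qquad F(y)\ge\ip{a_N}y-\tfrac12\nr{a_N}^2-c_N .
\end{equation}

We have $U(y,\hat x)\ge-\nr y\nr{\hat x}/\tau-\frac m2\nr{\hat x}^2$.
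With~\eqref{coer} and the first bound in~\eqref{two}, this shows that $\Gamma(y,\hat x)-\nr y$ is bounded below by a constant depending only on $(\tau,\theta,m)$.
So the case $\nr y>\Lambda$ holds for $\Lambda$ large enough.

Suppose now that $|y_N|<\delta'$, where $y_j=\ip y{e_j}$ and $\hat x_j=\ip{\hat x}{e_j}$.
The part of $y$ orthogonal to all $e_j$ contributes a nonnegative amount to $U(y,\hat x)$.
So~\eqref{two} gives $\Gamma(y,\hat x)\ge A_1-c_N+\sum_{j\le N}Z_j$, where
\begin{align*}
Z_j&=p_jy_j-\tfrac12p_j^2-\tfrac12g_j^2+U(y_j,\hat x_j)\qquad(j<N),\\
Z_N&=q_Ny_N-\tfrac12q_N^2-\tfrac12(\hat x_N-\xi_N)^2+U(y_N,\hat x_N).
\end{align*}
For $j<N$, the number $\hat x_j=\eta p_j-(H-1)g_j$ is the point $\bar x$ of Lemma~\ref{lem:id}.
By~\eqref{saddle} and $U(\cdot,0)\ge0$,
\[
Z_j\ge V(g_j,p_j)+g_j\hat x_j-g_j^2=-\tfrac P2p_j^2-\tfrac H2g_j^2=q_jr_j-W_j .
\]
For the last coordinate, $(\hat x_N-\xi_N)^2+m\hat x_N^2=t_0^2\xi_N^2$ and $|q_N-\hat x_N/\tau|\le2M$. Hence
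\[
Z_N\ge-\frac{t_0+\varepsilon}2-\frac{t_0^2}{2(t_0+\varepsilon)}-2M\delta'\ge-t_0-\frac\varepsilon2-\delta .
\]
Adding these bounds and using~\eqref{tele}, we arrive at
\[
\Gamma(y,\hat x)\ge A_1-\sum_{j<N}W_j-t_0-\frac\varepsilon2-N\delta=(1-T_0)A_1-\frac{3\varepsilon}4=\frac\varepsilon4>0 .\qedhere
\]
\end{proof}

\subsection{Conclusion of the proof}
We may assume that the algorithm uses exactly $N-1$ rounds, and we regard its output as the single point of round $N$.
Consider the \emph{modified run}, in which the queries of round $i$ are answered with $F_i$ instead of $F$.
For a fixed seed, the points of round $i$ in this run depend only on $e_1,\dots,e_{i-1}$.

Suppose that, for every $i\le N$, all points of round $i$ of the modified run lie in $\Omega_i$.
Since $\Omega_i$ is open, Lemma~\ref{lem:hard}(a) shows that all values and gradients received are those of $F$.
By induction on the rounds, the modified run is then the true run on $F$.
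By Lemma~\ref{lem:hard}(b), its output violates~\eqref{gap}.

(i) Choose $e_i$ orthogonal to $e_1,\dots,e_{i-1}$ and to all points of rounds $1,\dots,i$.
This imposes at most $(J+1)(N-1)+1<d$ linear conditions, so it is possible.
Every point of round $i$ is then orthogonal to $e_i,\dots,e_N$, and so lies in $\Omega_i$.

(ii) Choose $(e_1,\dots,e_N)$ uniformly at random, independently of the seed.
Condition on the seed and on $e_1,\dots,e_{i-1}$.
For $j\ge i$, the vector $e_j$ is then uniform on the unit sphere of a subspace of dimension $d-i+1>d-N$.
For a uniform unit vector $e$ in dimension $n$ and a fixed $x\ne0$, the probability that $|\ip xe|\ge a\nr x$ is at most $2e^{-na^2/2}$ \cite[Lemma~2.2]{B97}.
A point outside $\Omega_i$ has norm at most $\Lambda$.
So a given point of round $i$ lies outside $\Omega_i$ with probability at most $2Ne^{-c(d-N)}$, where $c=\delta'^2/(2\Lambda^2)$.
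There are at most $JN$ points.
Hence the success probability, averaged over $(e_1,\dots,e_N)$, is at most $2JN^2e^{-c(d-N)}$.
The same bound therefore holds for at least one choice of $(e_1,\dots,e_N)$.
\qed

\section{Proofs of the remaining results in Section~\ref{sec:results}}\label{app:rates}

\subsection{Proof of Theorem~\ref{thm:size}}
Here $\eta=\tau$, $P=1$, $t_0=0$ and $\tau\le R\le1+\tau$.

(i) Since $D(t)\ge2\tau t(1-\theta t)$, the integral in Lemma~\ref{lem:finite} satisfies $I\le RK(\theta)/\sqrt\tau$.

(ii) The upper bound follows from (i) and $K(\theta)\ge\pi/2$.
For the lower bound, put $\epsilon=\tau^{-1/2}$ and assume $\epsilon\le1/64$.
Consider an interval $[t,t']=[t_n,t_{n+1}]$, and let $b=t'-t$.
By~\eqref{disc} and~\eqref{CD}, $R^2b^2\le2(1-t)(C(t',t)+1-t)$.
By~\eqref{Cpos},
\[
C(t',t)+1-t\le1-tt'+2\tau t'(1-\theta t)\le2(1+\tau t')(1-\theta t).
\]
Therefore
\begin{equation}\label{bstep}
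b^2\le4\epsilon^2(t'+\epsilon^2)(1-t)(1-\theta t).
\end{equation}

Suppose that $[t,t']$ meets $\mathcal I=[\epsilon,\,1-\epsilon(1-\theta)]$.
Then $t'\ge\epsilon$, and $1-\theta t\le(1-\theta)+(1-t)\le2(1-t)/\epsilon$.
So~\eqref{bstep} gives $b\le4\sqrt\epsilon\,t'$ and $b\le4\sqrt\epsilon\,(1-t)$.
For every $u\in[t,t']$ it follows that
\[
u(1-u)(1-\theta u)\ge(1-4\sqrt\epsilon)^3\,t'(1-t)(1-\theta t).
\]
Use~\eqref{bstep} again, with $t'+\epsilon^2\le(1+\epsilon)t'$.
The interval $[t,t']$ thus contributes at most $\epsilon(1+\epsilon)^{1/2}(1-4\sqrt\epsilon)^{-3/2}$ to the integral $K(\theta)$.

Each of the two components of $[0,1]\setminus\mathcal I$ contributes at most $\sqrt\epsilon/(1-\epsilon)$.
For the right one we use $1-\theta u\ge1-\theta$.
Altogether,
\[
K(\theta)\le N\epsilon\bigl(1+O(\sqrt\epsilon)\bigr)+O(\sqrt\epsilon)
\]
with absolute constants. Since $K(\theta)\ge\pi/2$, this proves (ii).

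(iii) Suppose that $N>s$.
Put $\chi_n=\cot(\omega_n/2)$ and $\chi_\star=\cot(\omega_\star/2)$, so that $\chi_0>\dots>\chi_s>\chi_\star>0$.
In half angles, \eqref{pend} reads
\[
R\sin^2\frac{\omega_{n+1}-\omega_n}2=\sin^2\frac{\omega_\star}2-\sin^2\frac{\omega_n}2 .
\]
Hence, for $n<s$,
\[
\chi_n-\chi_{n+1}=\frac{\sin(\omega_\star/2)}{\sin(\omega_{n+1}/2)}\sqrt{\frac{\chi_n^2-\chi_\star^2}R}\ge\sqrt{\frac{\chi_n^2-\chi_\star^2}{1+\tau}} .
\]
The function $\psi(\chi)=\chi+\sqrt{\chi^2-\chi_\star^2}$ is concave on $[\chi_\star,\infty)$, and $\psi'=\psi/\sqrt{\chi^2-\chi_\star^2}$.
Its tangent at $\chi_n$ therefore gives $\psi(\chi_{n+1})\le(1-(1+\tau)^{-1/2})\psi(\chi_n)$. Thus
\[
\chi_\star<\psi(\chi_s)\le2\chi_0\bigl(1-(1+\tau)^{-1/2}\bigr)^s .
\]
On the other hand, $H=R^2-\tau^2$ and~\eqref{trig} give
\[
\cot\frac{\omega(t)}2=\frac{\sqrt{HD(t)}}{(R-\tau)(1+(R+\tau)t)},\qquad\text{so}\qquad
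\frac{\chi_0^2}{\chi_\star^2}=\frac{(1+R+\tau)^2}{2\tau(1-\theta)}\le\frac{2(1+\tau)^2}{\tau(1-\theta)} .
\]
The last two displays contradict the hypothesis of (iii).
\qed

\subsection{Proof of Theorem~\ref{thm:convex} and Remark~\ref{rem:two}}
By Theorems~\ref{thm:upper} and~\ref{thm:lower},
\[
Lh_s(\sigma)=\sup\{\tau:N(\tau,1-\sigma,0)\le s\}.
\]
The asymptotic formula now follows from Theorem~\ref{thm:size}(ii).
We have $C(1,0)=\tau$, $D(0)=1$ and $D(1)=2\tau\sigma$.
So Lemma~\ref{lem:CD} shows that $N=1$ exactly when $\tau\le2\sigma$.

Let $\sigma=1/2$ and $\tau>1$.
By~\eqref{CD}, $t_1$ is the positive root of $(\tau^2+\tau+1)t^2=1+2\tau t$.
Also $C(1,t)=D(1)=\tau$ for all $t$.
Hence $N=2$ exactly when $D(t_1)\ge\tau$, that is, when $t_1\ge(\tau-1)/(\tau+1)$.
Substituting this value in the quadratic gives the condition $\tau^3-3\tau^2-\tau-1\le0$.
At equality, $C_1=D_1$ and $w_1=0$.
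Then~\eqref{RK} consists of two gradient steps, of sizes $\tau(1-t_1)/L$ and $\tau t_1/L$.
\qed

\subsection{Proof of Theorem~\ref{thm:sc}}
The parameters satisfy~\eqref{adm}, with $m=0$, $1-\theta=\rho_s$ and $\tau=(1-\rho_s)(\kappa-1)$.
Since $(\kappa-1)/2\le\tau\le\kappa-1$, the hypothesis of Theorem~\ref{thm:size}(iii) holds. So $N\le s$.
By Theorem~\ref{thm:upper} and Lemma~\ref{lem:rep}, the iteration is an instance of~\eqref{scheme}.

For completeness we check the contraction, whose Lyapunov function is that of \cite[Theorem~3.5]{USM23}.
Apply~\eqref{W} with $x=z$. Then apply it with $x=x^\star$ and multiply by $\mu h$. The results are
\begin{align*}
f(y)-f(z)&\le-\frac\mu2\nr{y-z}^2,\\
\mu h\,\mathcal E(y)&\le\frac\mu2\bigl(\nr{z-x^\star}^2-\nr{y-x^\star}^2+\nr{y-z}^2\bigr).
\end{align*}
Their sum is $(1+\mu h)\mathcal E(y)\le\mathcal E(z)$, and $1+\mu h=1/\rho_s$.
\qed

\end{document}
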